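# Fractional Rates of Social Optimality in Mean Field Linear-Quadratic-Gaussian Control with Critical Volatility Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the loss caused by decentralization in the robust mean field LQG model of Huang, Wang and Yong. They bounded the loss per agent by $O(N^{-1/2})$ when the cost is uniformly concave in the uncertain volatility. We keep their open-loop formulation, take deterministic offsets, and assume only concavity, which admits the critical attenuation level. For every $\alpha\in[0,1)$ we construct a critical system whose least loss has exact order $N^{-\alpha}$. If agents observe $d$ individual noises on average and $N/d$ is large, the order is $N^{-\alpha}d^{\alpha-1}$. In these systems the lower bound survives own-state feedback with any fixed positive delay. Conversely, for $0<\alpha\le1$ the loss is $O(N^{-\alpha})$ whenever $\lambda^{-\alpha}$ is integrable, where $\lambda(t)$ is the least eigenvalue of the effective volatility weight. Finally, among systems without state-dependent common noise or control-dependent individual noise, there is a nonempty open set on which $N^{-1/2}$ is exactly the best rate that holds uniformly near the critical level.

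## 1 Introduction

### 1.1 Rates of social optimality

In mean field social control, $N$ agents minimize a common cost using local information [6]. The basic performance measure is their loss per agent relative to a fully informed planner.

Huang, Wang and Yong [5] introduced a model in which an adversary chooses the volatility of the common noise and pays a quadratic penalty. They proved a loss of $O(N^{-1/2})$, assuming uniform concavity in the volatility, convexity of the worst-case cost, and unique solvability of two forward-backward systems. Uncertain drift is treated in [13], and uncertain common noise in discrete time in [9].

Without an adversary, a faster rate is known. Huang and Yang [7] obtain $O(1/N)$ for LQ models with controlled diffusion and indefinite weights. Jackson and Lacker [8] obtain $O(1/N)$ for convex mean field costs with bounded second derivatives. Slower sharp rates are known for the convergence of the centralized value when the cost is only Wasserstein-Lipschitz [3, 10].

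These results suggest that $1/N$ is the natural rate for quadratic costs. We show that volatility uncertainty produces every slower power, although the centralized value still converges at rate $1/N$.

### 1.2 Critical volatility uncertainty

The *critical attenuation level* is the smallest penalty for which the adversary's problem is concave. For a drift disturbance it is marked by blow-up of a Riccati solution [1]. For a volatility disturbance the Riccati solution $P$ stays bounded. Instead, the effective weight $\Lambda=R_0-P$ becomes singular, where $R_0$ is the penalty matrix. This can happen inside the time interval, and to high order.

Near such a time, one direction of volatility is almost free. The adversary can correlate it with the fluctuation of the agents' average control. A planner cancels that fluctuation at cost $O(1/N)$, whereas decentralized agents must switch off their own feedback. If $\Lambda$ degenerates to order $k\ge2$, they must do so for a time of order $N^{-1/k}$.

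Convex but not uniformly convex stochastic LQ problems with one controller are studied in [12, 15]. To our knowledge, the effect of this degeneracy on the rate of social optimality has not been determined before.

### 1.3 Outline of the analysis and comparison

The analysis differs from the closest work [5, 7, 8] in three respects.

(i) The worst-case cost may be an unbounded quadratic form, so bounds on its second derivative are unavailable. We use the regularization of [12] and solve no forward-backward system.

(ii) A lower bound must cover nonlinear and asymmetric strategies. Hoeffding's projections [4] reduce all strategies to one approximation problem, a $K$-functional in the sense of interpolation theory [2].

(iii) Copies of the mean field optimum can have infinite worst-case cost. We replace them by a contour integral of damped strategies. The idea comes from Stein's analytic families [11] and the classical comparison of complex and real interpolation [2, Chapter 4].

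Under hypotheses (H1) and (H2) below, the main contributions are as follows.

(1) Every $\alpha\in[0,1)$ is the exact exponent of the loss in some critical system. In these systems a loss of $O(1/N)$ requires agents to observe, on average, a fixed fraction of the population (Theorem 8). Delayed own-state feedback does not improve the order (Theorem 10).

(2) For $0<\alpha\le1$, integrability of $\lambda^{-\alpha}$ gives the rate $N^{-\alpha}$ (Theorem 4). In particular, the rate is $1/N$ under uniform concavity, and also at the critical level if the state coefficient $C_0$ of the common noise is invertible.

(3) For $C_0=0$ we give explicit upper and lower bounds, which match under a nondegeneracy condition (Theorem 6 and Corollary 7). On a nonempty open set of systems with $C_0=D=0$, the exponent $1/2$ of [5] is exactly the best one that is uniform near the critical level (Theorem 9).

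Section 2 states the problem, and Section 3 analyzes the adversary. Section 4 reduces the loss to a single-agent quantity. Sections 5 and 6 prove the upper and lower bounds, and Section 7 concludes.

## 2 Problem formulation

We write $|\cdot|$ for the Euclidean or Frobenius norm and $x\cdot y$ for the Euclidean inner product. On $\mathbb C^n$, $x\cdot y$ is the real part of the Hermitian product. Put $|x|_Q^2=x\cdot Qx$ and $\|v\|_R^2=\mathbb E\int_0^T|v|_R^2dt$, with $\|v\|=\|v\|_I$. A superscript $(N)$ denotes the average over agents. The notation $a\asymp b$ means that $a/b$ lies between two positive constants.

Let $W_0,\dots,W_N$ be independent scalar Brownian motions with augmented filtration $\mathbb F$. Agent $i$ has state $x_i\in\mathbb R^n$ and control $u_i\in\mathbb R^r$, with

$$dx_i=(Ax_i+Bu_i+f)dt+(Du_i+\sigma)dW_i+(C_0x_i+D_0u_i+\sigma_0)dW_0,\qquad x_i(0)=x_0. \tag{1}$$

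The social cost of [5], multiplied by $2/N$, is

$$\mathcal J(u,\sigma_0)=\frac1N\sum_{i=1}^N\mathbb E\Big[\int_0^T\big(|x_i-\Gamma x^{(N)}-\eta|_Q^2+|u_i|_R^2-|\sigma_0|_{R_0}^2\big)dt+|x_i(T)-\Gamma_0x^{(N)}(T)-\eta_0|_G^2\Big].$$

The worst-case cost is $J(u)=\sup\mathcal J(u,\sigma_0)$, taken over $\sigma_0\in L^2_{\mathbb F}(0,T;\mathbb R^n)$. It is a supremum of convex functions, so the convexity assumption of [5] holds automatically under (H1) below.

An *observation pattern* $S$ consists of sets $S_i$ with $i\in S_i\subset\{1,\dots,N\}$. Its *degree* is $N^{-1}\sum_i|S_i|$. The class $\mathcal U(S)$ contains all square integrable $u$ such that $u_i$ is progressively measurable for the filtration of $W_0$ and $(W_j)_{j\in S_i}$. For an integer $1\le d\le N$, define

$$V_{N,d}=\inf\{J(u):u\in\mathcal U(S),\ S\text{ of degree at most }d\},\qquad \Delta_{N,d}=V_{N,d}-V_{N,N}.$$

Thus $V_{N,N}$ is the centralized value, and $\Delta_N:=\Delta_{N,1}$ is the least loss of decentralized control.

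**Remark 1.** As in the analysis of [5], the process $u$ stays fixed while $\sigma_0$ varies. The strategies constructed there are functionals of $(W_0,W_i)$, so they have degree one. The information set in [5] also lists $x_i$, through which an agent could react to $\sigma_0$. Section 6.4 treats such reactions when they are delayed.

Put $\bar Q=(I-\Gamma)^TQ(I-\Gamma)$ and $\bar G=(I-\Gamma_0)^TG(I-\Gamma_0)$. Let $z=z[\sigma_0]$ solve

$$dz=Az\,dt+(C_0z+\sigma_0)dW_0,\qquad z(0)=0.$$

We use the following hypotheses.

**(H1)** The matrices are constant, $Q,G\ge0$ and $R,R_0>0$. The data $x_0,\eta_0$ and $f,\sigma,\eta\in L^2(0,T;\mathbb R^n)$ are deterministic.

**(H2)** For all $\sigma_0$, $\ \|z\|_{\bar Q}^2+\mathbb E|z(T)|_{\bar G}^2\le\|\sigma_0\|_{R_0}^2$.

**(H2′)** Hypothesis (H2) holds with $R_0$ replaced by $R_0-\kappa I$ for some $\kappa>0$.

Hypotheses (H2) and (H2′) are the concavity and uniform concavity conditions of [5, Section 3]. A system is *critical* if it satisfies (H2) but not (H2′).

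We assume (H1) and (H2) throughout. Unless stated otherwise, constants $c,C>0$ depend only on an upper bound for $|R_0|$ and on the data other than $R_0$. They do not depend on $N$, on $d$, or on the margin in (H2′).

## 3 The worst-case volatility

We use the following result of Sun, Li and Yong [12, Section 4]. A stochastic LQ cost with deterministic coefficients is uniformly convex in the control if and only if its Riccati equation has a solution with uniformly positive effective control weight. That solution represents the value function of the homogeneous problem.

For $0<\delta\le1$, the weight $R_\delta=(1+\delta)R_0$ satisfies (H2′). Hence there is a solution of

$$\dot P_\delta+A^TP_\delta+P_\delta A+\bar Q+C_0^TZ_\delta C_0=0,\qquad P_\delta(T)=\bar G, \tag{2}$$

where

$$\Lambda_\delta=R_\delta-P_\delta>0,\qquad Z_\delta=P_\delta+P_\delta\Lambda_\delta^{-1}P_\delta=R_\delta\Lambda_\delta^{-1}R_\delta-R_\delta .$$

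The matrix $P_\delta$ represents the adversary's value. Therefore $0\le P_\delta\le2R_0$, and $P_\delta$ increases to a limit $P$ as $\delta\downarrow0$. Define

$$\Lambda(t)=R_0-P(t)\ge0,\qquad \lambda(t)=\lambda_{\min}(\Lambda(t)).$$

Then $\Lambda_\delta\downarrow\Lambda$. Under (H2′), the cited result applies at $\delta=0$ and gives $\inf_t\lambda(t)>0$.

Let $\mathcal H=L^2_{\mathbb F}(0,T;\mathbb R^n)\times L^2(\mathcal F_T;\mathbb R^n)$, and put

$$\mathcal OX=\big(Q^{1/2}(I-\Gamma)X,\ G^{1/2}(I-\Gamma_0)X(T)\big),\qquad h=(Q^{1/2}\eta,\ G^{1/2}\eta_0).$$

For $Y\in\mathcal H$ define

$$\Phi(Y)=\sup_{\sigma_0}\big\{\|Y+\mathcal Oz[\sigma_0]\|^2-\|\sigma_0\|_{R_0}^2\big\}\in[0,\infty],$$

and define $\Phi_\delta$ in the same way with $R_\delta$. By (H2), the operator $L=\mathcal Oz[R_0^{-1/2}\,\cdot\,]$ is a contraction. Consequently

$$\Phi_\delta(Y)=\big\langle Y,\big(I-(1+\delta)^{-1}LL^*\big)^{-1}Y\big\rangle\uparrow\Phi(Y)\qquad(\delta\downarrow0).$$

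In particular, $\Phi$ is convex and lower semicontinuous, and $\Phi^{1/2}$ satisfies the triangle inequality.

Let $\mathbb E^0$ and $\mathbb E^j$ be the conditional expectations given $W_0$ and given $(W_0,W_j)$, respectively. Put $\pi_j=\mathbb E^j-\mathbb E^0$, $\bar Y=\mathbb E^0Y$ and $\tilde Y=Y-\bar Y$. The projections $\mathbb E^0,\pi_1,\dots,\pi_N$ are mutually orthogonal. They commute with $L$, and hence with $LL^*$. Thus

$$\Phi(Y)=\Phi(\bar Y)+\Phi(\tilde Y),\qquad \Phi(Y)\ge\sum_j\Phi(\pi_jY), \tag{3}$$

with equality in the second relation if $Y=\sum_j\pi_jY$. Also, if $Y$ depends only on $(W_0,W_1)$, then $\Phi(Y)$ does not depend on $N$.

Let $X_i$ solve (1) with $\sigma_0=0$, so that $x_i=X_i+z[\sigma_0]$. Write $q(X)=\|X\|_Q^2+\mathbb E|X(T)|_G^2$. Separating the average from the deviations gives

$$J(u)=\frac1N\sum_i\big[q(X_i-X^{(N)})+\|u_i\|_R^2\big]+\Phi(\mathcal OX^{(N)}-h).$$

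By (3), this equals

$$J(u)=J^\sharp(u)+\frac1N\sum_iq(\bar X_i-\bar X^{(N)})-q(\tilde X^{(N)})+\Phi(\mathcal O\tilde X^{(N)}), \tag{4}$$

where

$$J^\sharp(u)=\frac1N\sum_i\big[q(\tilde X_i)+\|u_i\|_R^2\big]+\Phi(\mathcal O\bar X^{(N)}-h).$$

The *mean field cost* $J_\infty$ is the functional $J^\sharp$ for $N=1$.

We record one identity for repeated use. Suppose $x(0)=0$ and

$$dx=(Ax+b)dt+(C_0x+g+\sigma_0)dW_0+\sum_{j\ge1}\theta_jdW_j .$$

Itô's formula and (2) give

$$\begin{aligned}\|\mathcal Ox\|^2-\|\sigma_0\|_{R_\delta}^2=\mathbb E\int_0^T\Big\{&2x\cdot P_\delta b+|C_0x+g+\sigma_0|_{P_\delta}^2-|\sigma_0|_{R_\delta}^2\\&-|C_0x|_{Z_\delta}^2+\sum_j|\theta_j|_{P_\delta}^2\Big\}dt.\end{aligned} \tag{5}$$

Note that $\max_{s}\big(|\nu+s|_{P_\delta}^2-|s|_{R_\delta}^2\big)=|\nu|_{Z_\delta}^2$ for every vector $\nu$.

**Lemma 1.** *The following estimates hold.*

(i) *$\int_0^T|\Lambda_\delta^{-1/2}R_\delta C_0|^2dt\le C$ for all $0<\delta\le1$.*

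(ii) *If $dM=AM\,dt+C_0M\,dW_0+\sum_{j\ge1}\theta_jdW_j$ and $M(0)=0$, then $\Phi(\mathcal OM)\le C\sum_j\|\theta_j\|^2$.*

(iii) *$J_\infty(0)\le C$.*

*Proof.* For (i), integrate the trace of (2) and use $0\le P_\delta\le2R_0$. For (ii), apply (5) with $b=g=0$ and let $\delta\downarrow0$.

For (iii), take the zero control and let $\mathsf m=\mathbb EX_1$, a bounded function. Then $\bar X_1=\mathsf m+z[C_0\mathsf m]$. Every process $z[\cdot]$ has mean zero, so the deterministic element $\mathcal O\mathsf m-h$ is orthogonal to the range of $L$. Hence $\Phi(\mathcal O\mathsf m-h)=\|\mathcal O\mathsf m-h\|^2$.

Now apply (5) with $b=0$, $\theta_j=0$ and $g=C_0\mathsf m$. Since $\mathbb Ex=0$, we obtain from (i)

$$\Phi_\delta(\mathcal Oz[C_0\mathsf m])\le\int_0^T|C_0\mathsf m|_{Z_\delta}^2dt\le C.$$

The triangle inequality and the standard bound $q(\tilde X_1)\le C$ complete the proof. $\square$

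## 4 Reduction to a representative agent

### 4.1 The mean field optimum

The functional $J_\infty$ is strongly convex, lower semicontinuous and finite at zero. It therefore has a unique minimizer, with value $V_\infty$ and norm at most $C$. Write this minimizer as $\bar u^*+v^*$, where $\bar u^*$ depends only on $W_0$ and $v^*$ belongs to

$$\mathcal V=\{v\in L^2_{\mathbb F}(0,T;\mathbb R^r): v=\pi_1v\}.$$

Put

$$\theta=D\bar u^*+\sigma,\qquad w(t)=\mathbb E\int_0^t|\theta|^2ds\le C .$$

Let $\Pi\ge0$ solve the standard Riccati equation (see [14, Chapter 6])

$$\dot\Pi+A^T\Pi+\Pi A+C_0^T\Pi C_0+Q-F^T\Upsilon F=0,\qquad \Pi(T)=G,$$

where $\Upsilon=R+D^T\Pi D+D_0^T\Pi D_0$ and $F=-\Upsilon^{-1}(B^T\Pi+D_0^T\Pi C_0)$. For the control $\bar u^*+v$ with $v\in\mathcal V$, Itô's formula gives

$$q(\tilde X_1)+\|v\|_R^2=\mathbb E\int_0^T\big(|v-F\tilde X_1|_\Upsilon^2+|\theta|_\Pi^2\big)dt.$$

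The cross term between $Dv$ and $\theta$ vanishes because $\mathbb E^0v=0$. The other terms of $J_\infty$ do not depend on $v$. Hence $v^*=Fy$, where

$$dy=A_Fy\,dt+(DFy+\theta)dW_1+C_Fy\,dW_0,\qquad y(0)=0, \tag{6}$$

with $A_F=A+BF$ and $C_F=C_0+D_0F$. Here $\mathbb E^0y=0$, since $\mathbb E^0y$ solves a homogeneous equation.

For a control $v$, let $\mathcal Sv$ be the solution of

$$dY=(AY+Bv)dt+(C_0Y+D_0v)dW_0,\qquad Y(0)=0,$$

and put $\varphi(v)=\Phi(\mathcal O\mathcal Sv)$. The operator $\mathcal S$ commutes with $\mathbb E^0$ and the $\pi_j$, so $\varphi$ also satisfies (3). Define

$$\mathcal K(\epsilon)=\inf_{v\in\mathcal V}\big\{\|v-v^*\|^2+\epsilon\,\varphi(v)\big\},\qquad 0<\epsilon\le1.$$

Taking $v=0$ shows that $\mathcal K(\epsilon)\le C$.

### 4.2 Two-sided estimate of the loss

**Theorem 2.** *Under (H1) and (H2), $|V_{N,N}-V_\infty|\le C/N$. Moreover, for $1\le d\le N$,*

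$$\frac cd\,\mathcal K\Big(\frac dN\Big)-\frac CN\le\Delta_{N,d}\le\frac Cd\,\mathcal K\Big(\frac dN\Big)+\frac CN .$$

*Proof.* Let $v_i^*$ be the copy of $v^*$ driven by $(W_0,W_i)$. Put $u_i^*=\bar u^*+v_i^*$, and let $X_i^*$ be the corresponding state for $\sigma_0=0$. For any centralized $u$, put

$$\omega^2=\frac1N\sum_i\|u_i-u_i^*\|_R^2 .$$

*Step 1.* We claim that

$$J^\sharp(u)\ge V_\infty+\omega^2+\frac1N\sum_iq(\tilde X_i-\tilde X_i^*), \tag{7}$$

with equality if $\bar u_i=\bar u^*$ for all $i$.

Replacing $u_i$ by $\mathbb E^iu_i$ replaces $X_i$ by $\mathbb E^iX_i$, and so does not increase $J^\sharp$. Write $\mathbb E^iu_i=U_i(W_0,W_i)$. Convexity gives

$$J^\sharp(u)\ge J_\infty\Big(\frac1N\sum_iU_i(W_0,W_1)\Big)\ge V_\infty=J^\sharp(u^*).$$

Subtract the last two terms of (7) from $J^\sharp$. They form a quadratic form in $u-u^*$, and the remainder is convex. Therefore $u^*$ also minimizes the remainder, which proves (7). On the affine space $\{\bar u_i=\bar u^*\text{ for all }i\}$ the remainder is affine, and hence constant.

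*Step 2.* We have $\tilde X^{(N)}=\mathcal S\tilde u^{(N)}+M$, where $M$ is as in Lemma 1(ii) with $\theta_j=(Du_j+\sigma)/N$. Thus

$$\Phi(\mathcal OM)\le\frac CN(1+\omega^2). \tag{8}$$

By orthogonality, $q(\tilde X^{*(N)})=q(y)/N$. Expanding the square and using convexity of $q$ gives

$$q(\tilde X^{(N)})\le\frac1N\sum_iq(\tilde X_i-\tilde X_i^*)+\frac{C\omega}{\sqrt N}+\frac CN .$$

Together with (4) and (7), this yields

$$J(u)\ge V_\infty+\tfrac12\omega^2+\Phi(\mathcal O\tilde X^{(N)})-\frac CN . \tag{9}$$

By (8) and the triangle inequality, it follows that

$$J(u)\ge V_\infty+c\big(\omega^2+\varphi(\tilde u^{(N)})\big)-\frac CN . \tag{10}$$

*Step 3.* Let $u\in\mathcal U(S)$, where $S$ has degree at most $d$. Put $d_j=\#\{i:j\in S_i\}$ and $v_j=\sum_i\pi_ju_i$. If $j\notin S_i$, then $\pi_ju_i=0$. Hence

$$v_j-v_j^*=\sum_{i:\,j\in S_i}\pi_j(u_i-u_i^*).$$

The Cauchy–Schwarz and Bessel inequalities give, for almost every time,

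$$\sum_j\frac1{d_j}\mathbb E|v_j-v_j^*|^2\le\sum_i\mathbb E|u_i-u_i^*|^2. \tag{11}$$

Also, $\varphi(\tilde u^{(N)})\ge N^{-2}\sum_j\varphi(v_j)$ by (3). Therefore

$$\omega^2+\varphi(\tilde u^{(N)})\ge\frac cN\sum_j\Big(\frac1{d_j}\|v_j-v_j^*\|^2+\frac1N\varphi(v_j)\Big).$$

The $d_j$ have average at most $d$, so at least half of them are at most $2d$. Each corresponding summand is at least $\mathcal K(d/N)/(2d)$. By (10),

$$V_{N,d}\ge V_\infty+\frac cd\mathcal K\Big(\frac dN\Big)-\frac CN .$$

*Step 4.* Fix $v\in\mathcal V$, and now let $v_j$ denote its copy driven by $(W_0,W_j)$. Divide the agents into $\lceil N/d\rceil$ groups of size at most $d$. For agent $i$ in a group $\mathsf g$, set

$$u_i=u_i^*+\frac1{|\mathsf g|}\sum_{j\in\mathsf g}(v_j-v_j^*).$$

This uses a pattern of degree at most $d$, and $\bar u_i=\bar u^*$. Moreover,

$$\omega^2=\frac{\lceil N/d\rceil}{N}\|v-v^*\|_R^2\le\frac Cd\|v-v^*\|^2,\qquad \varphi(\tilde u^{(N)})=\frac{\varphi(v)}N .$$

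By (4), (8) and equality in (7), we have $J(u)\le V_\infty+C\omega^2+2\varphi(v)/N+C/N$. Optimizing over $v$ gives

$$V_{N,d}\le V_\infty+\frac Cd\mathcal K\Big(\frac dN\Big)+\frac CN .$$

For $d=N$, Steps 3 and 4 give $|V_{N,N}-V_\infty|\le C/N$. Subtraction completes the proof. $\square$

## 5 Strategy design and upper bounds

We damp the optimal feedback by a deterministic factor, which may be complex. For $a\in L^2(0,T;\mathbb C)$, define

$$dy^a=A_Fy^adt+(DFy^a+\theta)dW_1+aC_Fy^adW_0,\qquad y^a(0)=0,\qquad v^a=aFy^a .$$

The real and imaginary parts of $v^a$ lie in $\mathcal V$, and $v^1=v^*$. For complex $v$, put $\varphi(v)=\varphi(\operatorname{Re}v)+\varphi(\operatorname{Im}v)$. This equals the defining supremum taken over complex $\sigma_0$. Finally, let

$$\mathcal I(a)=\int_0^T\frac{|a|^2}{\lambda}\,dt,\qquad\text{with }0/0=0 .$$

**Lemma 3.** (i) *We have $\|v^a\|^2\le Ce^{C\|a\|^2}$ and $\varphi(v^a)\le Ce^{C\mathcal I(a)}$.*

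(ii) *If $C_0=0$, $0\le a\le1$ and $\mathcal I(a)<\infty$, then*

$$\|v^a-v^*\|^2\le C\int_0^T(1-a)^2w\,dt,\qquad \varphi(v^a)\le C\int_0^T\Big(1+\frac{a^2}\lambda\Big)w\,dt .$$

*Proof.* Gronwall's inequality gives

$$\mathbb E|y^a(t)|^2\le Ce^{C\|a\|^2}w(t). \tag{12}$$

This proves the first bound in (i). The difference $y^a-y$ solves a linear equation with forcing $(a-1)C_Fy\,dW_0$. Since $v^a-v^*=aF(y^a-y)+(a-1)Fy$, the first bound in (ii) follows.

It remains to estimate $\varphi(v^a)$ when $\mathcal I(a)<\infty$. Fix $\delta$, put $\Theta=\Lambda_\delta^{-1}R_\delta C_0$, and let $\Psi$ solve

$$\dot\Psi+A^T\Psi+\Psi A_F+a\big[P_\delta BF+\Theta^T(P_\delta D_0F+\Psi C_F)\big]=0,\qquad\Psi(T)=0. \tag{13}$$

For any $\sigma_0$, set

$$x=\mathcal Sv^a+z[\sigma_0],\quad g=D_0v^a,\quad\nu=C_0x+g,\quad p=a\Psi C_Fy^a,\quad\beta_a=P_\delta g+p .$$

The product $2x\cdot\Psi y^a$ vanishes at times $0$ and $T$. Adding its Itô expansion to (5) turns the integrand into

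$$\begin{aligned}&2x\cdot\big[P_\delta Bv^a+(\dot\Psi+A^T\Psi+\Psi A_F)y^a\big]+2Bv^a\cdot\Psi y^a\\&\qquad+2(\nu+\sigma_0)\cdot p+|\nu+\sigma_0|_{P_\delta}^2-|\sigma_0|_{R_\delta}^2-|C_0x|_{Z_\delta}^2 .\end{aligned}$$

Maximize the second line over the value of $\sigma_0$, and use $I+P_\delta\Lambda_\delta^{-1}=R_\delta\Lambda_\delta^{-1}$. The maximum is

$$\begin{aligned}&2\nu\cdot p+|\nu|_{P_\delta}^2+|P_\delta C_0x+\beta_a|_{\Lambda_\delta^{-1}}^2-|C_0x|_{Z_\delta}^2\\&\qquad=2x\cdot\Theta^T\beta_a+|g|_{P_\delta}^2+2g\cdot p+|\beta_a|_{\Lambda_\delta^{-1}}^2 .\end{aligned}$$

By (13), all terms containing $x$ cancel. Since $\lambda I\le\Lambda_\delta$ and $\lambda\le C$, we obtain

$$\Phi_\delta(\mathcal O\mathcal Sv^a)\le C\big(1+\sup_t|\Psi|\big)^2\int_0^T\Big(1+\frac{|a|^2}\lambda\Big)\mathbb E|y^a|^2dt. \tag{14}$$

We have $\|a\|^2\le C\mathcal I(a)$. By Lemma 1(i),

$$\int_0^T|a||\Theta|\,dt\le\mathcal I(a)^{1/2}\Big(\int_0^T|\Lambda_\delta^{-1/2}R_\delta C_0|^2dt\Big)^{1/2}\le C\,\mathcal I(a)^{1/2}.$$

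Gronwall's inequality applied to (13) gives $\sup_t|\Psi|\le Ce^{C\mathcal I(a)}$. In case (ii), $\Theta=0$ and $\sup_t|\Psi|\le C$. Insert these bounds and (12) into (14), and let $\delta\downarrow0$. $\square$

Damping with a real factor leaves an exponential in the estimate, which is too large to give a power of $N$ at criticality. The next proof avoids this by using only factors for which the exponent stays bounded.

**Theorem 4.** *Assume (H1) and (H2). Let $0<\alpha\le1$ and suppose that $\mathcal I_\alpha:=\int_0^T\lambda^{-\alpha}dt<\infty$. Then*

$$\Delta_{N,d}\le C_\alpha e^{C\mathcal I_\alpha}N^{-\alpha}d^{\alpha-1},\qquad1\le d\le N,$$

*where $C_\alpha$ may also depend on $\alpha$.*

*Proof.* By Theorem 2, it suffices to prove $\mathcal K(\epsilon)\le C_\alpha e^{C\mathcal I_\alpha}\epsilon^\alpha$. For $\alpha=1$, take $v=v^*$ and apply Lemma 3(i) with $a=1$.

For $\alpha<1$, consider $a_\zeta=\lambda^\zeta$ on the strip

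$$-\frac\alpha2\le\operatorname{Re}\zeta\le\frac{1-\alpha}2 .$$

Throughout the strip, $|a_\zeta|^2\le C\lambda^{-\alpha}$. On its right edge, $\mathcal I(a_\zeta)=\mathcal I_\alpha$. The map $\zeta\mapsto a_\zeta\in L^2(0,T;\mathbb C)$ is continuous on the strip and holomorphic inside it.

The Picard iterates for $y^a$ are continuous polynomials in $a$. They converge in the norm $\sup_t(\mathbb E|\cdot|^2)^{1/2}$, uniformly on bounded subsets of $L^2(0,T;\mathbb C)$. Hence $\zeta\mapsto v^{a_\zeta}$ is bounded and continuous on the strip and holomorphic inside it. Its value at zero is $v^*$.

Let $\ell_-$ and $\ell_+$ be the left and right edges, oriented upward. Cauchy's formula gives

$$v^*=v_+-v_-,\qquad v_\pm=\frac1{2\pi\mathrm i}\int_{\ell_\pm}e^{\zeta^2}\epsilon^{-\zeta}v^{a_\zeta}\frac{d\zeta}\zeta .$$

The factor $e^{\zeta^2}/\zeta$ is integrable on both edges. Apply Lemma 3(i) and Minkowski's inequality, using the norm $\|\cdot\|$ on $\ell_-$ and each seminorm $\Phi_\delta(\mathcal O\mathcal S\,\cdot)^{1/2}$ on $\ell_+$. This yields

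$$\|v_-\|^2\le C_\alpha e^{C\mathcal I_\alpha}\epsilon^\alpha,\qquad\varphi(v_+)\le C_\alpha e^{C\mathcal I_\alpha}\epsilon^{\alpha-1}.$$

Choose $v=\operatorname{Re}v_+$ in the definition of $\mathcal K$. $\square$

**Corollary 5.** *Assume (H1) and (H2). Then $\Delta_N=O(1/N)$ if either (H2′) holds or $C_0$ is invertible. In the second case, the constant depends on $R_0$ only through bounds for $|R_0|$ and $|R_0^{-1}|$.*

*Proof.* Under (H2′), $\lambda$ is bounded away from zero. If $C_0$ is invertible, Lemma 1(i) gives

$$\int_0^T\lambda_{\min}(\Lambda_\delta)^{-1}dt\le C|(R_0C_0)^{-1}|^2 .$$

Let $\delta\downarrow0$. In both cases Theorem 4 applies with $\alpha=1$. $\square$

## 6 Lower bounds and exact rates

Throughout this section $C_0=0$. Then (2) is a Lyapunov equation, so $P$ is analytic and does not depend on $R_0$. By Itô's formula,

$$\|\mathcal Oz[\varsigma]\|^2-\|\varsigma\|_{R_0}^2=-\mathbb E\int_0^T|\varsigma|_\Lambda^2dt. \tag{15}$$

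Thus (H2) means $\Lambda\ge0$ on $[0,T]$, and (H2′) means $\Lambda>0$ on $[0,T]$.

### 6.1 The order of contact

Define the matrix $H$ and the process $\beta$ by

$$\dot H+A^TH+HA_F+\bar Q=0,\qquad H(T)=\bar G,\qquad\beta=HD_0v^* .$$

**Theorem 6.** *Assume (H1), (H2) and $C_0=0$. For $1\le d\le N$,*

$$c\,\mathbb E\int_0^T\beta\cdot(dI+N\Lambda)^{-1}\beta\,dt-\frac CN\le\Delta_{N,d}\le C\int_0^T\frac{w(t)}{d+N\lambda(t)}\,dt+\frac CN .$$

*Proof.* For the upper bound, take $a=\lambda/(\lambda+\epsilon)$ in Lemma 3(ii). Since

$$(1-a)^2+\frac{\epsilon a^2}\lambda=\frac\epsilon{\epsilon+\lambda},$$

we obtain $\mathcal K(\epsilon)\le C\epsilon\int_0^Tw/(\epsilon+\lambda)\,dt$.

For the lower bound, let $z=z[\varsigma]$. Itô's formula for $z\cdot Hy$ gives

$$\langle\mathcal Oy,\mathcal Oz\rangle=\mathbb E\int_0^T\varsigma\cdot\beta\,dt .$$

The process $M=y-\mathcal Sv^*$ has drift $AM$ and no $dW_0$ term. Itô's formula for $z\cdot PM$ therefore gives $\langle\mathcal OM,\mathcal Oz\rangle=0$. By (15), there is a constant $C_1\ge1$ such that, for all $v\in\mathcal V$,

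$$\varphi(v)\ge2\,\mathbb E\int_0^T\varsigma\cdot\beta\,dt-2C_1\|\varsigma\|\,\|v-v^*\|-\mathbb E\int_0^T|\varsigma|_\Lambda^2dt .$$

Multiply by $\epsilon$, add $\|v-v^*\|^2$, and complete the square. We obtain

$$\mathcal K(\epsilon)\ge\epsilon\,\mathbb E\int_0^T\big(2\varsigma\cdot\beta-|\varsigma|_{\Lambda+C_1^2\epsilon I}^2\big)dt .$$

The choice $\varsigma=(\Lambda+C_1^2\epsilon I)^{-1}\beta$ gives

$$\mathcal K(\epsilon)\ge c\,\epsilon\,\mathbb E\int_0^T\beta\cdot(\Lambda+\epsilon I)^{-1}\beta\,dt .$$

Both claims now follow from Theorem 2 with $\epsilon=d/N$. $\square$

If $e(t)$ is a unit eigenvector of $\Lambda(t)$ for $\lambda(t)$, then

$$\beta\cdot(dI+N\Lambda)^{-1}\beta\ge\frac{|e\cdot\beta|^2}{d+N\lambda}. \tag{16}$$

In the rest of this section, constants may depend on the particular system.

**Corollary 7.** *Assume (H1), (H2) and $C_0=0$. Suppose that $\lambda$ vanishes only at $t_0$, that $\ker\Lambda(t_0)$ is spanned by a unit vector $e_0$, and that $\mathbb E|e_0\cdot\beta(t_0)|^2>0$. Let $k$ be the order of this zero. For $N/d$ sufficiently large,*

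$$\Delta_{N,d}\asymp\begin{cases}N^{-1}\log(N/d),&k=1,\\ N^{-1/k}d^{1/k-1},&k\ge2.\end{cases}$$

*Proof.* Near $t_0$ the eigenvalue $\lambda$ is simple. It is therefore analytic and has a continuous unit eigenvector $e(t)$. Its zero is isolated, so $k$ is finite. Since $\beta$ is continuous in mean square, $\mathbb E|e\cdot\beta|^2\ge c$ near $t_0$.

By (16), both integrals in Theorem 6 are comparable to $\int_0^T(d+N|t-t_0|^k)^{-1}dt$. This has the stated order and dominates $C/N$ when $N/d$ is large. $\square$

### 6.2 Systems with a prescribed exponent

**Theorem 8.** *For every $\alpha\in[0,1)$ there is a critical system satisfying (H1) and (H2), with scalar control and $C_0=D=0$, such that*

$$\Delta_{N,d}\asymp N^{-\alpha}d^{\alpha-1}\qquad\text{whenever }N/d\text{ is sufficiently large.}$$

*All data are constant except possibly $\sigma$, which is a constant vector times $t^\gamma$ with $\gamma\ge0$. If $\alpha=0$ or $1/\alpha$ is an even integer, then $\sigma$ is constant too. The state dimension is $2$ for $\alpha=0$, is $3$ for $\alpha=1/2$, and is at most $2+\lceil1/\alpha\rceil$ for every $\alpha>0$.*

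*Proof.* *Step 1: the model.* Write $x_i=(\chi_i,\xi_i)\in\mathbb R\times\mathbb R^m$ and $\sigma_0=(\sigma_0',\sigma_0'')$. Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$, and take

$$d\chi_i=u_i\,dt+t^\gamma dW_i+\sigma_0'\,dW_0,\qquad d\xi_i=A_1\xi_i\,dt+(e_mu_i+\sigma_0'')\,dW_0 .$$

Set $x_0=f=\eta=\eta_0=0$ and

$$R=1,\quad R_0=\rho I,\quad Q=\operatorname{diag}(0,Q_1),\quad G=\operatorname{diag}(1,G_1),\quad\Gamma=\Gamma_0=\operatorname{diag}(1,0).$$

Then $P=\operatorname{diag}(0,P_1)$, where

$$\dot P_1+A_1^TP_1+P_1A_1+Q_1=0,\qquad P_1(T)=G_1. \tag{17}$$

Hence $\Lambda=\operatorname{diag}(\rho,\Lambda_1)$ with $\Lambda_1=\rho I-P_1$.

Direct substitution gives $\Upsilon=1+e_m\cdot P_1e_m$ and

$$\Pi=\operatorname{diag}(\Pi_1,P_1),\qquad\Pi_1(t)=\Big(1+\int_t^T\Upsilon^{-1}ds\Big)^{-1},\qquad F=(-\Pi_1/\Upsilon,\ 0).$$

Also $H=P$, because $PB=0$. The first coordinate of (6) is a scalar linear diffusion with noise $t^\gamma dW_1$, and the gain $\Pi_1/\Upsilon$ is bounded above and away from zero. Therefore

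$$\beta=(0,P_1e_m)\,v^*,\qquad\mathbb E|v^*(t)|^2\asymp w(t)\asymp t^{2\gamma+1}. \tag{18}$$

*Step 2: contact of order $k=2(m-1)$.* Let $m\ge2$ and fix $t_0\in[0,T)$. Let $\mathsf J$ be the shift with $\mathsf Je_j=e_{j+1}$ for $j<m$ and $\mathsf Je_m=0$. Put

$$A_1=-2I-\mathsf J^T,\qquad\mathsf U=I-e_me_m^T,\qquad\psi(t)=e^{-A_1^T(t-t_0)}e_1 .$$

The coordinates of $\psi$ are $\psi_j(t)=e^{2(t-t_0)}(t-t_0)^{j-1}/(j-1)!$. Choose

$$Q_1=-A_1^T(\rho I-\mathsf U)-(\rho I-\mathsf U)A_1,\qquad G_1=\rho I-\mathsf U-\psi(T)\psi(T)^T .$$

Since $A_1+A_1^T\le-2I$, both matrices are positive definite for large $\rho$. Fix such a $\rho$. The solution of (17) is $P_1=\rho I-\mathsf U-\psi\psi^T$, so

$$\Lambda_1=\mathsf U+\psi\psi^T\ge0,\qquad\det\Lambda_1=\psi_m^2\asymp|t-t_0|^k .$$

Thus (H2) holds and (H2′) fails.

The kernel of $\Lambda_1(t_0)=\mathsf U+e_1e_1^T$ is spanned by $e_m$. Hence $\lambda\asymp|t-t_0|^k$ on $[0,T]$. Since $P_1(t_0)e_m=\rho e_m$, (18) gives $\mathbb E|e\cdot\beta|^2\ge c\,w$ near $t_0$. By (16), both integrals in Theorem 6 are comparable to

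$$\int_0^T\frac{t^{2\gamma+1}}{d+N|t-t_0|^k}\,dt. \tag{19}$$

*Step 3: choice of parameters.* If $1/\alpha$ is an even integer, take $k=1/\alpha$, $t_0=T/2$ and $\gamma=0$. For any other $\alpha\in(0,1)$, take

$$m=1+\lceil1/\alpha\rceil,\qquad t_0=0,\qquad\gamma=\frac{\alpha k}2-1\ge0 .$$

In either case, the substitution $t-t_0=(d/N)^{1/k}s$ shows that (19) has order $d^{-1}(d/N)^\alpha$. This dominates $C/N$ when $N/d$ is large.

For $\alpha=0$, use Step 1 with $m=1$, $A_1=-1$, $Q_1=2$, $G_1=\rho=1$ and $\gamma=0$. Then $P_1\equiv1$ and $\Lambda_1\equiv0$. By (18), both integrals in Theorem 6 have order $1/d$. $\square$

In each of these systems, $\Delta_{N,d}=O(1/N)$ forces $d\ge cN$. The case $\alpha=0$ shows that (H2) alone does not imply asymptotic optimality of any open-loop decentralized strategy.

The systems with $t_0=T/2$ from Step 2 have loss of order $N^{-1/k}$, while $\lambda^{-\alpha'}$ is integrable for every $\alpha'<1/k$. On these systems, Theorem 4 therefore reaches every exponent below the true one.

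### 6.3 The uniform rate under uniform concavity

We now let the penalty approach the critical level from the side where (H2′) holds. Take $C_0=D=0$ and $R_0=\rho I$. Then $P$ and $\beta$ do not depend on $\rho$. The critical level is

$$\rho_*=\max_t\mu(t),\qquad\mu(t)=\lambda_{\max}(P(t)).$$

Consider the following condition on the data other than $\rho$.

**(G)** The maximum of $\mu$ is attained only at one point $t_0\in(0,T)$. The eigenvalue $\mu(t_0)$ is simple, with unit eigenvector $e_0$. Moreover, $\ddot\mu(t_0)<0$ and $\mathbb E|e_0\cdot\beta(t_0)|^2>0$.

**Theorem 9.** *Among the data satisfying (H1) with $C_0=D=0$ and $n=3$, $r=1$, condition (G) defines a nonempty open set. Under (G), in any dimension, let $\rho=\rho_*+\kappa$. Then, uniformly in $0\le\kappa\le1$ and $N\ge1$,*

$$\Delta_N+\frac1N\asymp\frac1{\sqrt{N(1+N\kappa)}} .$$

*In particular, (H2′) holds for every $\kappa>0$, while $\sup_{0<\kappa\le1}\Delta_N\asymp N^{-1/2}$ for large $N$.*

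*Proof.* The function $P$ depends continuously on the data in the $C^2$ norm. The function $\mathbb E[\beta\beta^T]$ depends continuously on them in the uniform norm. Thus (G) is open. It holds for the system of Theorem 8 with $\alpha=1/2$.

Under (G), $\lambda(t)\asymp\kappa+(t-t_0)^2$, and the eigenvector $e(t)$ does not depend on $\kappa$. The constants of Theorem 6 are uniform for $\kappa\le1$. By (16), both integrals there, with $d=1$, are comparable to

$$\int_0^T\frac{dt}{1+N\kappa+N(t-t_0)^2}\asymp\frac1{\sqrt{N(1+N\kappa)}} .$$

This quantity lies between $c/N$ and $N^{-1/2}$, which proves the first estimate and the upper bound on the supremum. For the lower bound on the supremum, take $\kappa=1/N$. $\square$

Thus the rate of [5] improves to $1/N$ for each fixed $\kappa>0$. Under (G), no improvement is uniform in $\kappa$.

### 6.4 Delayed feedback

Fix $\tau>0$. A *$\tau$-delayed strategy* with pattern $S$ is a map $\sigma_0\mapsto u[\sigma_0]\in L^2_{\mathbb F}$ with two properties:

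- $u[0]\in\mathcal U(S)$;
- if $\sigma_0=0$ a.e. on $[0,t]$, then $u[\sigma_0]=u[0]$ on $[0,(t+\tau)\wedge T]$.

This includes all square integrable feedback laws in which agent $i$ uses $W_0$ and $(W_j)_{j\in S_i}$ up to time $t$, together with $x_i$ up to time $t-\tau$.

**Theorem 10.** *Take the system of Theorem 8 with exponent $\alpha$, and fix $\tau>0$. There is $c_\tau>0$ such that, for $N/d$ sufficiently large depending on $\tau$, every $\tau$-delayed strategy of degree at most $d$ satisfies*

$$\sup_{\sigma_0}\mathcal J(u[\sigma_0],\sigma_0)\ge V_{N,N}+c_\tau N^{-\alpha}d^{\alpha-1}.$$

*Proof.* In these systems $D=0$ and $x_0=f=h=0$. Hence $\bar u^*=0$, and neither $v^*$ nor $V_\infty$ changes if $\Phi(Y)$ is replaced by $\|Y\|^2$. The proof of (9) applies with this replacement. For every centralized $u$, it gives

$$\mathcal J(u,0)\ge V_\infty+\frac1{2N}\sum_i\|u_i-u_i^*\|^2-\frac CN. \tag{20}$$

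For $\sigma_0=(0,\varsigma)$, Itô's formula and (17) give

$$\mathcal J(u,\sigma_0)=\mathcal J(u,0)+\mathbb E\int_0^T\big(2u^{(N)}\,\varsigma\cdot P_1e_m-|\varsigma|_{\Lambda_1}^2\big)dt. \tag{21}$$

Use the time $t_0$ from the construction, with $t_0=T/2$ if $\alpha=0$. Choose $\mathcal T=[t_0,t_0+\tau']\subset[0,T]$ with $0<\tau'\le\tau$, so short that $|e(t)\cdot(0,P_1e_m)|\ge c$ on $\mathcal T$. Let the adversary play

$$\varsigma=\mathbf 1_{\mathcal T}\,(\Lambda_1+N^{-1}I)^{-1}P_1e_m\,u[0]^{(N)} .$$

The response $u=u[\sigma_0]$ agrees with $u[0]$ on $\mathcal T$. Apply (20) and (21) to this response, and discard the nonnegative contribution to (20) from outside $\mathcal T$. We obtain

$$\mathcal J(u,\sigma_0)\ge V_\infty-\frac CN+c\int_{\mathcal T}\mathbb E\Big[\frac1N\sum_i|u_i-u_i^*|^2+\frac{N|u^{(N)}|^2}{1+N\lambda}\Big]dt .$$

Define $v_j$ and $d_j$ from $u[0]$ as in Step 3 of the proof of Theorem 2. By (11) and Bessel's inequality, the expectation under the integral is at least

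$$\frac1N\sum_j\mathbb E\Big[\frac{|v_j-v_j^*|^2}{d_j}+\frac{|v_j|^2}{1+N\lambda}\Big]\ge\frac1N\sum_j\frac{\mathbb E|v^*|^2}{d_j+1+N\lambda}\ge\frac{\mathbb E|v^*|^2}{d+1+N\lambda}.$$

The last step is Jensen's inequality. By (18), the integral over $\mathcal T$ is at least a constant depending on $\tau$ times $N^{-\alpha}d^{\alpha-1}$. Finally, use $V_{N,N}\le V_\infty+C/N$ and absorb the terms of order $1/N$. $\square$

## 7 Concluding remarks

We have shown that the open-loop loss of decentralization under volatility uncertainty is controlled by the degeneracy of the effective weight $R_0-P$. It is $O(1/N)$ when the inverse of that weight is integrable. At the critical level it can decay like any slower power of $N$, or not decay at all.

Three questions remain open here. Our explicit lower bounds assume $C_0=0$, so exact rates for singular nonzero $C_0$ are not determined. The examples need growing state dimension as $\alpha\downarrow0$, and we do not know the smallest positive exponent possible in a given dimension. Finally, Theorem 10 needs a positive delay and makes no claim about agents who react to the volatility instantly.
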